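\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}

\def\R{\mathbb{R}}

\title{A short proof of the ramp steering theorems for the FitzHugh--Nagumo model under high-frequency stimulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of two theorems of Cerpa, Corrales, Courdurier, Medina and Paduro on the FitzHugh--Nagumo neuron under high-frequency biphasic stimulation. In the first the amplitude of the oscillatory source is ramped, and in the second a direct current is ramped. We assume, as they do, that at every stage of the ramp the averaged system has a unique equilibrium, at which the cubic nullcline has negative slope. For a slow ramp and a high frequency, solutions that start near the initial equilibrium then stay near an explicit oscillating trajectory for all time. The proof consists of one energy identity and one integration over the period that precedes a first exit time. It does not need the approximation hypotheses of the original theorems, and its frequency threshold is independent of the slope of the ramp.
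\end{abstract}

\noindent{\bf Keywords:} FitzHugh--Nagumo equation, averaging, onset response, conduction block.

\noindent{\bf AMS subject classifications 2020:} 37N25, 34C29, 92-10.

\section{Introduction}

A current that alternates at kilohertz frequencies can stop action potentials from propagating along a nerve. This technique, called high-frequency biphasic stimulation (HFBS), has a drawback: the nerve tends to fire when the current is switched on \cite{KB}. One would like to suppress this \emph{onset response} by raising the amplitude gradually.

Cerpa, Corrales, Courdurier, Medina and Paduro \cite{CCCMP} justified this strategy for the FitzHugh--Nagumo (FHN) system \cite{Fitz}
\begin{equation}\label{FHN}
\left\{
\begin{array}{rl}
\dot v&=v-v^3/3-w+I(t),\\
\dot w&=\varepsilon(v-\gamma w+\beta).
\end{array}\right.
\end{equation}
Here $v$, $w$ and $I$ are the voltage, the recovery variable and the applied current, and throughout the paper $\varepsilon,\beta,\gamma>0$. Their stability condition asks that, at each stage of the ramp, the averaged system have a unique equilibrium, and that the cubic nullcline have negative slope there. We reprove their two main results from this condition alone. Informally, they read as follows.

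\begin{theoremA}[Ramped HFBS]
Under the stability condition, a neuron that starts close to rest has no onset response, provided that the amplitude of the HFBS grows slowly enough and its frequency is high enough.
\end{theoremA}

\begin{theoremB}[Ramped direct current]
Under the stability condition, a neuron that starts close to its blocked state does not fire when a direct current (DC) is added, provided that this current grows slowly enough and the frequency of the HFBS is high enough.
\end{theoremB}

As in \cite{CCCMP}, the absence of firing means that the solution stays close to a reference trajectory for all time. Theorems \ref{thm1} and \ref{thm2} make this precise.

\subsection{Main Results}

Let $S(t)=\min\{t,1\}$ for $t\geq0$, fix $\rho,I_0\in\R$, and write $|\cdot|$ for the Euclidean norm. There are two steering problems.
\begin{itemize}
\item {\bf Steering problem 1:} switch on the HFBS with slope $\lambda>0$, using
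\begin{equation}\label{I1}
I_1(t)=S(\lambda t)\,\rho\,\omega\cos(\omega t).
\end{equation}
\item {\bf Steering problem 2:} keep the HFBS on and add a DC term with slope $\delta>0$, using
\begin{equation}\label{I2}
I_2(t)=\rho\,\omega\cos(\omega t)+S(\delta t)I_0.
\end{equation}
\end{itemize}
For a current $a\omega\cos(\omega t)+b$ with constant $a$ and $b$, the equilibria of the averaged system are the real solutions of
\begin{equation}\label{alg}
\left\{
\begin{array}{rl}
0&=(1-a^2/2)X-X^3/3-Y+b,\\
0&=X-\gamma Y+\beta.
\end{array}\right.
\end{equation}

\begin{definition}[Stability conditions]\label{def_cond}
Condition {\bf C1} holds if there is $c>0$ such that, for every $\alpha\in[0,1]$, system \eqref{alg} with $(a,b)=(\alpha\rho,0)$ has exactly one real solution, and this solution satisfies
\begin{equation}\label{margin}
X^2-1+a^2/2>c.
\end{equation}
Condition {\bf C2} is the same statement with $(a,b)=(\rho,\alpha I_0)$.
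\end{definition}

These are Conditions C1 and C2 of \cite[Definition 3.2]{CCCMP}, except that we omit the restriction $I_0\le\beta/\gamma$ from C2.

\begin{definition}[Reference trajectories]
Under C1, let $(X_1(t),Y_1(t))$ solve \eqref{alg} with $(a,b)=(S(\lambda t)\rho,0)$. Its value at $t=0$ is the rest state $(v_0,w_0)$. Under C2, let $(X_2(t),Y_2(t))$ solve \eqref{alg} with $(a,b)=(\rho,S(\delta t)I_0)$. Its value at $t=0$ is the blocked state $(v_1,w_1)$.
\end{definition}

\begin{theorem}[Steering problem 1]\label{thm1}
Assume C1. For every $\eta>0$ there are $\mu^*,\lambda^*,\omega_0>0$ with the following property. If $0<\lambda<\lambda^*$, $\omega\geq\omega_0$ and $|(v(0)-v_0,w(0)-w_0)|\leq\mu^*$, then the solution of \eqref{FHN} with current \eqref{I1} exists and is $C^1$ on $[0,\infty)$, and
\[
\big|\big(v(t)-X_1(t)-\rho S(\lambda t)\sin(\omega t),\ w(t)-Y_1(t)\big)\big|\leq\eta,\qquad t\geq0.
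\]
One can take $\mu^*=\lambda^*=1/\omega_0=\min\{\eta,1\}/C$, with $C=C(\varepsilon,\beta,\gamma,\rho)$.
\end{theorem}

\begin{theorem}[Steering problem 2]\label{thm2}
Assume C2. For every $\eta>0$ there are $\mu^*,\delta^*,\omega_0>0$ with the following property. If $0<\delta<\delta^*$, $\omega\geq\omega_0$ and $|(v(0)-v_1,w(0)-w_1)|\leq\mu^*$, then the solution of \eqref{FHN} with current \eqref{I2} exists and is $C^1$ on $[0,\infty)$, and
\[
\big|\big(v(t)-X_2(t)-\rho\sin(\omega t),\ w(t)-Y_2(t)\big)\big|\leq\eta,\qquad t\geq0.
\]
One can take $\mu^*=\delta^*=1/\omega_0=\min\{\eta,1\}/C$, with $C=C(\varepsilon,\beta,\gamma,\rho,I_0)$.
\end{theorem}

\begin{remark}
These statements contain \cite[Theorems 1 and 2]{CCCMP}. Those theorems also assume approximation conditions, called C3 and C4, which are formulated for $\gamma>1$. We need neither.
\end{remark}

\begin{remark}
In \cite[Theorem 1]{CCCMP} the threshold $\omega_0$ depends on $\lambda$. In \cite[Theorem 2]{CCCMP} it is stated to be independent of $\delta$, although the argument in Section 4.5 there chooses it after $\delta$. Here it is independent of the slope in both cases.
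\end{remark}

\subsection{Known results}

Amplitude ramps have been tested as a remedy for the onset response in both experiments and fiber models \cite{Miles,Vrabec}. For the FHN system, it is standard to subtract the primitive of the oscillatory current from the voltage and then average \cite{Cubero,Ratas,Weinberg,CCHMP}. We use this substitution as well, and we take the reference trajectories from \cite{CCCMP}.

The only earlier proof of the steering theorems that we know is the one in \cite{CCCMP}. It has three parts.
\begin{enumerate}
\item During the ramp, the solution of a partially averaged system is compared with the moving equilibrium. This uses a family of Lyapunov matrices and its derivative along the ramp.
\item During the ramp, the true solution is compared with the averaged one by means of C3 or C4. These conditions are verified, under further hypotheses, with invariant rectangles, oscillatory integral estimates and a contraction mapping.
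\item After the ramp, the averaging theorem on an infinite time interval \cite[Theorem 10.4]{Khalil} is invoked.
\end{enumerate}
Two recent papers treat neighboring questions. Paduro, Chaillet and Sigalotti \cite[Lemma 4(ii)]{PCS} obtain quasi-static tracking from converse Lyapunov theorems. They need only local exponential stability of the equilibria, but their statement concerns the averaged model and not \eqref{FHN}. Rodr\'iguez and Cerpa \cite{RC} combine averaging with contracting rectangles for the parabolic FHN system. Robustness to slow and fast variations is also the subject of the general theory of Teel, Moreau and Ne\v{s}i\'c \cite{TMN}.

Our proof uses none of these results. It rests on two observations. First, after $w$ is rescaled by $\sqrt\varepsilon$, inequality \eqref{margin} makes the averaged field point into the same small Euclidean balls at every stage of the ramp, so no Lyapunov equation has to be solved. Second, an exit from such a ball is excluded by looking at a single period of the stimulus. Thus we never solve the averaged system, never compare two solutions, and never treat the ramp separately from the time after it.

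Both observations have precedents. The rescaling amounts to the classical FHN energy $v^2+w^2/\varepsilon$. Asking a Lyapunov function to decrease only across short time intervals is the approach to averaging of Aeyels and Peuteman \cite{AP}, and integration over the preceding period is the starting point of Fridman and Zhang \cite{FZ}. First-contact arguments are familiar from invariant regions \cite{RS}. What is offered here is their combination into a short proof of the steering theorems. Apart from calculus and the local existence and continuation of solutions of ordinary differential equations, we use only the implicit function theorem.

\subsection{Organization of the paper}

The proof has three steps.
\begin{itemize}
\item Step 1. Section \ref{sec_abstract} shows that a ball into which the averaged field points traps the solutions of the oscillating system.
\item Step 2. Section \ref{sec_avg} checks this property for the FHN system.
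\item Step 3. Section \ref{sec_proof} chooses the constants and proves both theorems at once.
\end{itemize}
Section \ref{sec_example} applies the theorems to the parameters simulated in \cite{CCCMP}.

\section{Systems with slowly varying and rapidly oscillating coefficients}\label{sec_abstract}

Let $F:\R^n\times[0,1]\times\R\to\R^n$ be $C^1$ and $2\pi$-periodic in its last variable, and set
\[
\bar F(z,\alpha)=\frac1{2\pi}\int_0^{2\pi}F(z,\alpha,\theta)\,d\theta .
\]

\begin{lemma}[No first exit]\label{lem_exit}
Suppose that, for some $\kappa,R>0$,
\begin{equation}\label{inward}
z\cdot\bar F(z,\alpha)\leq-\kappa|z|^2\qquad\text{for all } |z|\leq R,\ \alpha\in[0,1].
\end{equation}
Then there is $K=K(F,\kappa,R)>0$ with the following property. Let $0<r\leq R$ and $\omega\geq K/r$, and let $\alpha:[0,\infty)\to[0,1]$ be $1$-Lipschitz. If a continuous, piecewise $C^1$ curve $z:[0,t_{\max})\to\R^n$ satisfies
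\begin{equation}\label{almost}
|z(0)|\leq r/2,\qquad \big|\dot z(t)-F(z(t),\alpha(t),\omega t)\big|\leq\kappa r/2
\end{equation}
outside its corner times, then $|z(t)|<r$ for all $t\in[0,t_{\max})$.
\end{lemma}

\begin{proof}
By compactness and periodicity there is $L\geq\kappa$ such that, on the set $\{|z|\leq R\}\times[0,1]\times\R$,
\[
|F|+\kappa R\leq L,\qquad
|F(z,\alpha,\theta)-F(\tilde z,\tilde\alpha,\theta)|\leq L\big(|z-\tilde z|+|\alpha-\tilde\alpha|\big).
\]
Take $K=4\pi L(L+1)/\kappa$. The period $T=2\pi/\omega$ then satisfies $L(L+1)T\leq\kappa r/2$, and hence also $LT\leq r/2$.

Suppose that there is a first time $t_*$ with $|z(t_*)|=r$, and write $z_*=z(t_*)$ and $\alpha_*=\alpha(t_*)$. On $[0,t_*]$ we have $|\dot z|\leq L$. Thus $Lt_*\geq r/2\geq LT$, that is, $t_*\geq T$. For $t\in[t_*-T,t_*]$ we have $|z(t)-z_*|\leq LT$ and $|\alpha(t)-\alpha_*|\leq T$, so
\[
\big|\dot z(t)-F(z_*,\alpha_*,\omega t)\big|\leq\kappa r/2+L(L+1)T\leq\kappa r .
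\]
Take the scalar product with $z_*$ and integrate over this full period. By \eqref{inward},
\[
z_*\cdot\big(z_*-z(t_*-T)\big)\leq T\big(z_*\cdot\bar F(z_*,\alpha_*)+\kappa r^2\big)\leq0 .
\]
But the left-hand side is at least $r^2-r|z(t_*-T)|$, which is positive by the choice of $t_*$. This is a contradiction.
\end{proof}

\section{The partially averaged vector field}\label{sec_avg}

Both currents have the form
\[
I(t)=a(\alpha(t))\,\omega\cos(\omega t)+b(\alpha(t)),\qquad \alpha(t)=S(\lambda t).
\]
In steering problem 1 we take $(a(\alpha),b(\alpha))=(\alpha\rho,0)$ and assume C1. In steering problem 2 we take $(a(\alpha),b(\alpha))=(\rho,\alpha I_0)$, assume C2, and write $\lambda$ for $\delta$. In either case let $(X(\alpha),Y(\alpha))$ be the solution of \eqref{alg}, and put
\[
k(\alpha)=X(\alpha)^2-1+a(\alpha)^2/2>c .
\]
With $g(u)=u-u^3/3$ and $z=(x,y)$, define
\begin{equation}\label{defF}
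F(z,\alpha,\theta)=
\begin{pmatrix}
g(X+x+a\sin\theta)-Y-\sqrt\varepsilon\,y+b\\[1mm]
\sqrt\varepsilon\,(x+a\sin\theta)-\varepsilon\gamma y
\end{pmatrix},
\end{equation}
where $X,Y,a,b$ are evaluated at $\alpha$. We will see in \eqref{error} that this field drives the tracking error. It does not involve $\lambda$ or $\omega$.

\begin{lemma}[Energy inequality]\label{lem_energy}
Under these assumptions $X$ and $Y$ are $C^1$ on $[0,1]$. The field $F$ is $C^1$ and satisfies \eqref{inward} with
\[
\kappa=\min\{c/2,\ \varepsilon\gamma\},\qquad R=\frac{c}{2(1+\max|X|)} .
\]
\end{lemma}

\begin{proof}
We have $Y=(X+\beta)/\gamma$, and $X(\alpha)$ is the only real root of the polynomial
\begin{equation}\label{cubic}
h(u,\alpha)=u^3/3+\big(a^2/2-1+1/\gamma\big)u+\beta/\gamma-b .
\end{equation}
At this root $\partial_uh=k+1/\gamma>0$. Near each $\alpha\in[0,1]$, endpoints included, the implicit function theorem gives a $C^1$ branch of roots, which agrees with $X$ by uniqueness. Hence $X$, $Y$ and $F$ are $C^1$.

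The functions $\sin\theta$, $\sin^2\theta$ and $\sin^3\theta$ have means $0$, $1/2$ and $0$. So the mean of $g(u+a\sin\theta)$ is $(1-a^2/2)u-u^3/3$. Putting $u=X+x$ and using the first equation of \eqref{alg}, we get
\[
\bar F(z,\alpha)=
\begin{pmatrix}
-(k+Xx+x^2/3)\,x-\sqrt\varepsilon\,y\\[1mm]
\sqrt\varepsilon\,x-\varepsilon\gamma y
\end{pmatrix}.
\]
The mixed terms cancel in the scalar product with $z$:
\[
z\cdot\bar F(z,\alpha)=-(k+Xx+x^2/3)\,x^2-\varepsilon\gamma y^2 .
\]
For $|z|\leq R$ we have $k+Xx\geq c/2$, and \eqref{inward} follows.
\end{proof}

\section{From the averaged field to the FHN system: proofs of Theorems \ref{thm1} and \ref{thm2}}\label{sec_proof}

We keep the notation of Section \ref{sec_avg}. Since $I$ is continuous, \eqref{FHN} has a unique maximal $C^1$ solution $(v,w)$, defined on some interval $[0,t_{\max})$. Define $z(t)=(x(t),y(t))$ by
\[
v=X(\alpha(t))+a(\alpha(t))\sin(\omega t)+x,\qquad w=Y(\alpha(t))+\sqrt\varepsilon\,y .
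\]
The vector to be estimated in either theorem is $E(t)=(x(t),\sqrt\varepsilon\,y(t))$, and the hypothesis on the initial data is $|E(0)|\leq\mu^*$. With $m=\max\{\sqrt\varepsilon,1/\sqrt\varepsilon\}$ we have $|E|\leq m|z|$ and $|z|\leq m|E|$.

Substitute these expressions into \eqref{FHN}. The term $a\omega\cos(\omega t)$ cancels, and $X-\gamma Y+\beta=0$. For $t\neq1/\lambda$ we obtain
\begin{equation}\label{error}
\dot z=F(z,\alpha(t),\omega t)-\dot\alpha(t)
\begin{pmatrix}X'+a'\sin(\omega t)\\ Y'/\sqrt\varepsilon\end{pmatrix},
\end{equation}
where primes denote derivatives in $\alpha$. Since $|\dot\alpha|\leq\lambda$, the last term has norm at most $D\lambda$, where $D=1+\max_{[0,1]}\big(|X'|+|a'|+|Y'|/\sqrt\varepsilon\big)$.

Take $\kappa$ and $R$ from Lemma \ref{lem_energy}, and $K$ from Lemma \ref{lem_exit}. Given $\eta>0$, set
\[
r=\min\Big\{R,\frac\eta m\Big\},\qquad
\mu^*=\frac r{2m},\qquad
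\lambda^*=\delta^*=\min\Big\{1,\frac{\kappa r}{2D}\Big\},\qquad
\omega_0=\frac Kr .
\]
Let $0<\lambda<\lambda^*$, $\omega\geq\omega_0$ and $|E(0)|\leq\mu^*$. Then $\alpha$ is $1$-Lipschitz and \eqref{almost} holds, so Lemma \ref{lem_exit} gives $|z|<r$ on $[0,t_{\max})$. In particular $(v,w)$ is bounded, which forces $t_{\max}=\infty$, and
\[
|E(t)|\leq mr\leq\eta,\qquad t\geq0 .
\]
Finally, each of $\mu^*$, $\lambda^*$ and $1/\omega_0$ is at least $\min\{\eta,1\}/C$, for a constant $C$ that depends only on the fixed parameters. Decreasing them to this value preserves the conclusion. This proves Theorems \ref{thm1} and \ref{thm2}. \qed

\begin{remark}
The linear shape of the ramp plays no role. The same proof applies when $S(\lambda t)$ is replaced, in the current and in the reference trajectory, by any continuous, piecewise $C^1$ function $\alpha:[0,\infty)\to[0,1]$ with $\alpha(0)=0$ and $|\dot\alpha|\leq\lambda^*$.
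\end{remark}

\section{An example}\label{sec_example}

The simulations of the averaged system in \cite[Section 5]{CCCMP} use the default values $\varepsilon=0.08$, $\gamma=0.5$ and $\beta=0.8$. Since $\gamma<1$, these values lie outside the range of C3 and C4. We check that our theorems apply to them.

The polynomial \eqref{cubic} becomes $h(u)=u^3/3+(1+a^2/2)u+8/5-b$. Its derivative is positive, so it has a single real root $X$, which depends continuously on $(a,b)$. Let $b<4/15$. If $a^2\geq2$, then $h(0)>0$ gives $X\neq0$. If $a^2<2$, put $s=(1-a^2/2)^{1/2}\in(0,1]$. Then
\[
h(-s)=\tfrac23s^3-2s+\tfrac85-b\geq\tfrac4{15}-b>0,
\]
so $X<-s$. In both cases $X^2-1+a^2/2>0$, and compactness of $[0,1]$ supplies the constant $c$ of Definition \ref{def_cond}. For these parameters, Theorem \ref{thm1} therefore holds for every $\rho$, and Theorem \ref{thm2} holds for every $\rho$ and every $I_0<4/15$.

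\end{document}
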